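# A Note on Threshold Rounding for Submodular Covering Problems with a Few Dense Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we minimize a non-negative submodular function whose connected components have size at most $\Pi$. The constraints are $k$ arbitrary covering type linear constraints, called dense, and any number of sparse covering constraints whose shapes belong to a finite template $\Gamma$. For every fixed $\Gamma,k,\Pi$ and $\varepsilon>0$, we give a deterministic polynomial-time $(\alpha+\varepsilon)$-approximation algorithm, where $\alpha=\alpha(\Gamma,k,\Pi)$ is the worst-case loss of threshold rounding. Under the Small Set Expansion Hypothesis, every constant ratio below $\alpha$ is NP-hard to achieve. We also prove that one dense constraint, or components of size two, strictly increases $\alpha(\Gamma,0,1)$ unless this number equals an explicit integer determined by $\Gamma$. For the minimum knapsack problem with linear costs, $k\ge1$ knapsack constraints, and a forcing graph given with a $q$-coloring ($q\ge2$), we prove that $\alpha=2-2/(q+\min\{k,q\})$.

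**Keywords** Submodular function minimization · Threshold rounding · Hardness of approximation

## 1 Introduction

A real-valued function $f$ on the subsets of a finite set is *submodular* when
$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$$
holds for all $X,Y$. Such a function can be minimized in polynomial time, but covering constraints make the problem hard.

Let $\Delta_1\ge\Delta_2\ge\cdots$ be the numbers of non-zero coefficients in the constraints. Iwata and Nagano [8] obtained the approximation ratio $\Delta_1$ for set covering constraints, and Koufogiannakis and Young [11] obtained it for general covering constraints. Svitkina and Fleischer [17] showed that one cardinality constraint already excludes every constant ratio in the oracle model. For linear costs, Takazawa and Mizuno [18] obtained the ratio $\Delta_2$ when $\Delta_2\ge2$. Their main example is the minimum knapsack problem with a forcing graph, that is, vertex cover with one additional knapsack constraint (see also [15]). Kamiyama [9] extended their result to submodular costs with the ratio $\max\{\Delta_2,\min\{\Delta_1,1+\Pi\}\}$, where the *dependency* $\Pi$ is the largest size of a connected component of the cost.

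When $\Delta_2\ge1+\Pi$, this last ratio is $\Delta_2$, which is the classical ratio for a linear cost without the first constraint. In this sense, both the dense constraint and the dependency are free. Structured sparse constraints, however, admit better ratios. Vertex cover has the ratio $2-2/q$ on $q$-colored graphs [7], and $\Delta/2$ on $\Delta$-partite hypergraphs by a theorem of Lovász (see [1]). Are dense constraints and dependency still free for such classes? If not, what do they cost?

In this paper, we study this question for every class of sparse constraints described by a finite template $\Gamma$ on colored variables. We define a number $\alpha(\Gamma,k,\Pi)$ and prove the following for fixed $\Gamma$, a fixed number $k$ of dense constraints, and fixed $\Pi$.

1. One algorithm achieves the ratio $\alpha(\Gamma,k,\Pi)+\varepsilon$ for every fixed $\varepsilon>0$ (Theorem 1). Under the Small Set Expansion Hypothesis (SSEH) [16], every constant ratio below $\alpha(\Gamma,k,\Pi)$ is NP-hard to achieve (Theorem 2).
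2. Let $\Lambda$ be the largest number of variables of one color in a constraint of $\Gamma$. Unless $\alpha(\Gamma,0,1)=\Lambda$, both $\alpha(\Gamma,1,1)$ and $\alpha(\Gamma,0,2)$ are strictly larger than $\alpha(\Gamma,0,1)$ (Theorem 3). Thus either feature can be free only when the ratio is already forced by unstructured constraints inside one color.
3. For $q$-colored forcing graphs with $q\ge2$, linear costs and $k\ge1$, the number is
$$2-\frac{2}{q+\min\{k,q\}}$$
(Theorem 4). Each of the first $q$ knapsack constraints costs as much as one additional color. For $\Delta$-partite hypergraphs with $\Delta\ge3$ and linear costs, its limit as $k\to\infty$ is the root of $(r-1)\ln\frac r{r-1}=1-\frac1\Delta$ (Theorem 5).

The closest earlier result is due to Kumar, Manokaran, Tulsiani, and Vishnoi [12]. Under the Unique Games Conjecture, they showed that linear programming is optimal for monotone strict constraint satisfaction problems. This covers the case $k=0$, $\Pi=1$ (see also [6]). We follow their plan of turning a bad fractional solution into a hardness proof, but dense constraints need a different reduction. Ours is an elementary construction on top of the biclique hardness of Manurangsi [14], which Doron-Arad and Shachnai [3] applied to budgeted independent sets in bipartite graphs.

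Ghoshal and Lee [5] derived SSEH-hardness from integrality gaps, with a loss in the ratio, for maximization problems with a cardinality constraint. Correa and Levin [2] gave approximation schemes for certain integral covering problems with one additional constraint. Our algorithm combines the color-dependent thresholds of Lovász (see [1]) with the enumeration technique of Frieze and Clarke [4].

## 2 Preliminaries

For a vector $v$ and a set $X$, we write $v(X):=\sum_{j\in X}v(j)$. The characteristic vector of $X$ is $\chi_X$. The *density* of a subset $S$ of a finite set $U$ is $|S|/|U|$. All input numbers are rational.

Let $\rho\colon2^N\to\mathbb R_+$ be submodular with $\rho(\emptyset)=0$. Its dependency is at most $\Pi$ if $N$ has a partition $I_1,\dots,I_\delta$ into sets of size at most $\Pi$ such that $\rho(X)=\sum_p\rho(X\cap I_p)$ for all $X$. The finest such partition can be found in polynomial time (see [9]). The *Lovász extension* of $\rho$ is
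$$\widehat\rho(x):=\int_0^\infty\rho(\{j\in N\mid x(j)\ge t\})\,dt\qquad(x\in\mathbb R_+^N).$$
It is convex and positively homogeneous, and $\widehat\rho(\chi_X)=\rho(X)$ [13]. It is monotone if $\rho$ is.

A *template* is a finite non-empty set $\Gamma$ of non-empty tuples of *colors*. Let $K$ be the set of colors that occur in $\Gamma$. Let $\Delta$ be the largest length of a tuple, and let $\Lambda$ be the largest multiplicity of a color in a tuple.

An instance of $\mathrm{SCIP}(\Gamma,k,\Pi)$ consists of the following data:

- a coloring $\kappa\colon N\to K$ and a function $\rho$ of dependency at most $\Pi$;
- vectors $a_1,\dots,a_k\in\mathbb R_+^N$ and numbers $b_i\le a_i(N)$;
- a set $E$ of tuples $(j_1,\dots,j_d)$ of elements of $N$, not necessarily distinct, such that $(\kappa(j_1),\dots,\kappa(j_d))\in\Gamma$.

The problem is
$$\begin{array}{ll}\text{Minimize}&\rho(X)\\ \text{subject to}&a_i(X)\ge b_i\quad(i=1,\dots,k)\\ &X\subseteq N\text{ meets every tuple in }E.\end{array}$$

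Templates also capture any finite list of covering type inequalities on colored variables. Such an inequality holds if and only if $X$ meets every minimal set of variables that cannot all be zero. Conversely, each of these conditions is recovered from the inequality by assigning new elements of cost zero to the other variables.

We may assume that $\rho$ is monotone. Indeed, $X\mapsto\min_{Y\supseteq X}\rho(Y)$ is monotone and submodular, and it splits along the same partition. It defines an equivalent problem because supersets of feasible sets are feasible.

Let $\Theta$ be the set of positive vectors $\theta\in\mathbb R^K$ such that $\sum_s\theta(c_s)\le1$ for all $(c_1,\dots,c_d)\in\Gamma$. Define
$$T_\theta(x):=\{j\in N\mid x(j)\ge\theta(\kappa(j))\}.$$
A *configuration* $\mathcal C$ consists of $N,\kappa,\rho,a_1,\dots,a_k$ as above, with $\rho$ monotone, and a rational vector $x\in[0,1]^N$. A vector $y\in[0,1]^N$ is a *rounding* of $\mathcal C$ if

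- $y=1$ on $T_\theta(x)$ for some $\theta\in\Theta$, and
- $\langle a_i,y\rangle\ge\langle a_i,x\rangle$ for every $i$.

Let $\mathrm{val}(\mathcal C)$ be the minimum of $\widehat\rho(y)$ over all roundings. We define
$$\alpha(\Gamma,k,\Pi):=\sup_{\mathcal C\colon\widehat\rho(x)>0}\frac{\mathrm{val}(\mathcal C)}{\widehat\rho(x)}.$$
This number is non-decreasing in $k$ and $\Pi$. The choice $\theta\equiv1/\Delta$, $y=\min\{1,\Delta x\}$ gives $\mathrm{val}(\mathcal C)\le\Delta\widehat\rho(x)$ for every configuration. An element with $x(j)=1/\Lambda$ whose color has multiplicity $\Lambda$ belongs to every $T_\theta(x)$. Hence
$$\Lambda\le\alpha(\Gamma,k,\Pi)\le\Delta.\tag{1}$$
With a single color, both bounds equal $\Delta$. This is the unstructured setting of [9].

**Lemma 1** *For $B\subseteq N$ and $c\in K$, let $x_B(c)$ be the maximum of $x(j)$ over the elements of $B$ of color $c$, or $0$ if there are none. If $\sum_sx_B(c_s)<1$ for all $(c_1,\dots,c_d)\in\Gamma$, then $T_\theta(x)\cap B=\emptyset$ for some $\theta\in\Theta$.*

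*Proof* Add a sufficiently small positive number to every coordinate of $x_B$. □

## 3 Algorithm

For disjoint subsets $T,D$ of $N$, the problem $\mathrm{LP}(T,D)$ has a variable $\xi(p,Y)\ge0$ for each $p$ and each $Y$ with $T\cap I_p\subseteq Y\subseteq I_p\setminus D$.
$$\begin{array}{ll}\text{Minimize}&\sum_{p,Y}\rho(Y)\xi(p,Y)\\ \text{subject to}&\sum_{p,Y}a_i(Y)\xi(p,Y)\ge b_i\quad(i=1,\dots,k)\\ &\sum_Y\xi(p,Y)=1\quad(p=1,\dots,\delta).\end{array}$$
The *marginal vector* $x$ of $\xi$ is given by $x(j):=\sum_{Y\ni j}\xi(p,Y)$ for $j\in I_p$. By convexity, the objective value is at least $\widehat\rho(x)$. Equality holds when $\xi(p,\cdot)$ is the distribution of the level sets of $x$ in $I_p$. Thus the optimal value of $\mathrm{LP}(T,D)$ is
$$\min\{\widehat\rho(y)\mid\chi_T\le y\le\chi_{N\setminus D},\ \langle a_i,y\rangle\ge b_i\text{ for all }i\}.\tag{2}$$
The problem $\mathrm{RP}(T,D)$ is obtained by adding the constraints $\sum_sx(j_s)\ge1$ for all $(j_1,\dots,j_d)\in E$.

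**Algorithm 1**

1. For every $G\subseteq N$ with $|G|\le(k+1)\Pi^2/\varepsilon$ and every $\tau\in\{0\}\cup\{\rho(\{j\})\mid j\in N\}$, execute Steps 2 and 3.
2. Set $D:=\{j\notin G\mid\rho(\{j\})>\tau\}$. If $\mathrm{RP}(G,D)$ is infeasible, skip Step 3. Otherwise, let $x$ be the marginal vector of an optimal solution.
3. Consider every $\theta\in\mathbb R^K$ each of whose coordinates is $1$ or a positive coordinate of $x$. If $T:=T_\theta(x)$ meets every tuple in $E$, find a basic optimal solution $\xi$ of $\mathrm{LP}(T,D)$. Set $X_p:=Y$ if $\xi(p,Y)=1$ for some $Y$, and $X_p:=I_p\setminus D$ otherwise. Record $X_1\cup\dots\cup X_\delta$.
4. Output a cheapest recorded set.

In Step 3 we have $G\subseteq T\subseteq N\setminus D$. The problem $\mathrm{LP}(T,D)$ is feasible because $a_i(N\setminus D)\ge\langle a_i,x\rangle\ge b_i$.

## 4 Analysis

For fixed $\Gamma,k,\Pi,\varepsilon$, Algorithm 1 solves polynomially many linear programs of polynomial size. It remains to bound the cost of its output.

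**Lemma 2** *A set recorded in Step 3 is feasible, and its cost exceeds (2) by at most $k\Pi\tau$.*

*Proof* The set contains $T$, and $X_p$ contains every $Y$ with $\xi(p,Y)>0$. This proves feasibility.

A basic solution has at most $\delta+k$ positive variables, so at most $k$ indices $p$ have more than one. For such $p$ and every $Y$ with $\xi(p,Y)>0$, the set $X_p\setminus Y$ is disjoint from $G\cup D$. Hence $\rho(X_p)\le\rho(Y)+\Pi\tau$. □

**Theorem 1** *For fixed $\Gamma$, $k\ge0$, $\Pi\ge1$ and $\varepsilon>0$, Algorithm 1 is a polynomial-time $(\alpha(\Gamma,k,\Pi)+\varepsilon)$-approximation algorithm for $\mathrm{SCIP}(\Gamma,k,\Pi)$.*

*Proof* Let $X^*$ be an optimal solution, with cost $\mathsf{OPT}$. Put $\tau^*:=\varepsilon\,\mathsf{OPT}/((k+1)\Pi)$ and $G:=\{j\in X^*\mid\rho(\{j\})>\tau^*\}$. Each part $I_p$ meeting $G$ contributes more than $\tau^*$ to $\mathsf{OPT}$. Hence $|G|\le(k+1)\Pi^2/\varepsilon$.

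Let $\tau$ be the largest number in Step 1 that is at most $\tau^*$. For this pair, $G\subseteq X^*\subseteq N\setminus D$, and so $\widehat\rho(x)\le\mathsf{OPT}$.

The restriction of the data to $N\setminus D$ is a configuration. It has a rounding $y$, with some $\theta\in\Theta$, such that $\widehat\rho(y)\le\alpha(\Gamma,k,\Pi)\,\mathsf{OPT}$. The set $T:=T_\theta(x)$ meets every tuple in $E$, because a missed tuple would satisfy $\sum_sx(j_s)<\sum_s\theta(\kappa(j_s))\le1$.

Raising each $\theta(c)$ to the nearest value allowed in Step 3 does not change $T$. Thus $T$ is examined, and (2) is at most $\widehat\rho(y)$. Lemma 2 completes the proof. □

## 5 Hardness

We use SSEH only through the following result.

**Lemma 3** (Manurangsi [14, Lemma 9]) *Assume SSEH. For every $\sigma>0$, given a bipartite graph with $n$ vertices on each side, it is NP-hard to distinguish the case where it contains $K_{(1/2-\sigma)n,(1/2-\sigma)n}$ from the case where it contains no $K_{\sigma n,\sigma n}$.*

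Directed graphs may have loops. A directed graph on $V$ is *$\eta$-mixing* if it has an arc from $S$ to $S'$ whenever $S,S'\subseteq V$ have density at least $\eta$. Its *$t$-th power* has the vertex set $V^t$, with an arc from $u$ to $v$ when $(u_p,v_p)$ is an arc for every $p$.

**Lemma 4** *For $t\ge1$, the $t$-th power of an $\eta$-mixing directed graph is $t\eta$-mixing.*

*Proof* We use induction on $t$. Let $t\ge2$, and let $S,S'\subseteq V^t$ have density at least $t\eta$. For each of these sets, the first coordinates whose fibers have density at least $(t-1)\eta$ form a set of density at least $\eta$. Choose an arc from the first such set to the second, and apply the induction hypothesis to the two fibers. □

**Lemma 5** *Assume SSEH. For every $\eta>0$, it is NP-hard to distinguish the following cases for a directed graph $(V,A)$.*

- **(Y)** *There are a set $Z\subseteq V$ of density at most $\eta$ and a function $\lambda\colon V\to\mathbb Z$ taking each value on a set of density at most $\eta$, such that $\lambda(u)\le\lambda(v)$ for every $(u,v)\in A$ with $u,v\notin Z$.*
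- **(N)** *$(V,A)$ is $\eta$-mixing.*

*Proof* Choose $t\ge1$ with $(2/3)^t\le\eta$, and put $\sigma:=\min\{1/12,\eta/(3t)\}$. Take the bipartite complement of the graph in Lemma 3, and find a maximal matching in it. If at least $\sigma n$ vertices on each side are unmatched, then the second case of Lemma 3 is impossible. We then output $\lceil1/\eta\rceil$ isolated vertices, which satisfy (Y).

Otherwise, direct all edges from left to right, and identify the two sides by a bijection extending the matching. We obtain a directed graph on an $n$-element set $V_0$ in which fewer than $\sigma n$ vertices have no loop. We output its $t$-th power. In the second case of Lemma 3, the graph on $V_0$ is $\sigma$-mixing, and Lemma 4 gives (N).

In the first case, there are $P,P'\subseteq V_0$ of density at least $1/2-\sigma$ with no arc from $P$ to $P'$. No vertex of $P\cap P'$ has a loop, so $|P\cap P'|<\sigma n$. Therefore $Z_0:=V_0\setminus(P\cup P')$ has density at most $3\sigma$. Moreover, both $P$ and its complement have density at most $1/2+2\sigma\le2/3$. Every arc $(u,v)$ with $v\notin Z_0$ satisfies $\chi_P(u)\le\chi_P(v)$. Thus (Y) holds with $\lambda(u):=\sum_p2^p\chi_P(u_p)$ and with $Z$ the set of tuples having an entry in $Z_0$. □

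We now describe the reduction. Fix $\beta$ with $1\le\beta<\alpha(\Gamma,k,\Pi)$, and fix a configuration $\mathcal C$ with $R:=\mathrm{val}(\mathcal C)>\beta\widehat\rho(x)$. For each color, add a *dummy* element of that color. It forms its own component, has cost $R$, and has coordinate $0$ in $x$ and in every $a_i$. From now on, $N,\rho,x$ refer to the enlarged configuration. The value $\widehat\rho(x)$ is unchanged, and every rounding still costs at least $R$.

Let $h$ be a positive integer such that $hx$ is integral. Choose $\gamma,\eta\in(0,1)$ so that
$$\Delta h\eta<(\gamma/2)^\Delta,\qquad R-\gamma\rho(N)>\beta\bigl(\widehat\rho(x)+h^2\eta\rho(N)\bigr).\tag{3}$$

Given $(V,A)$, put $U:=V^h$. The new ground set is $N\times U$, and $(j,z)$ has the color $\kappa(j)$. For $X\subseteq N\times U$, write $X_z:=\{j\mid(j,z)\in X\}$. The cost and the dense constraints are
$$\rho^*(X):=\frac1{|U|}\sum_{z\in U}\rho(X_z),\qquad\frac1{|U|}\sum_{z\in U}a_i(X_z)\ge\langle a_i,x\rangle\quad(i=1,\dots,k).$$
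The function $\rho^*$ splits along the sets $I_p\times\{z\}$, so its dependency is at most $\Pi$.

Call a tuple $(j_1,\dots,j_d)$ of elements of $N$ *admissible* if its colors form a tuple in $\Gamma$ and $\sum_sx(j_s)\ge1$. For such a tuple, put $m_s:=hx(j_s)$. Since $\sum_sm_s\ge h$, we can fix for each $s$ an injection
$$\varphi_s\colon\{m_s+1,\dots,h\}\to\{(s',p')\mid s'\ne s,\ 1\le p'\le m_{s'}\}.$$
We put $((j_1,z^1),\dots,(j_d,z^d))$ into $E$ whenever
$$(z^s_p,z^{s'}_{p'})\in A\quad\text{for all }s\text{ and all }p>m_s,\text{ where }(s',p')=\varphi_s(p).\tag{4}$$
Since $|N|$, $h$ and $\Delta$ are constants, the construction takes polynomial time.

**Lemma 6** *In case (Y), some feasible set has cost at most $\widehat\rho(x)+h^2\eta\rho(N)$.*

*Proof* Call $z\in U$ *bad* if it has an entry in $Z$ or two entries with the same value of $\lambda$, and *good* otherwise. The bad tuples have density at most $h\eta+\binom h2\eta\le h^2\eta$. For good $z$, let $\pi(z)$ be the position $p$ maximizing $\lambda(z_p)$. By symmetry, $\pi(z)$ is uniform on $\{1,\dots,h\}$ among good tuples. Define
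$$X:=\{(j,z)\mid z\text{ is bad or }\pi(z)\le hx(j)\}.$$
Over good $z$, the average of $\chi_{X_z}$ is $x$ and the average of $\rho(X_z)$ is $\widehat\rho(x)$. For bad $z$, we have $X_z=N$. The dense constraints and the cost bound follow.

Consider a tuple in $E$. If some $z^s$ is bad, then $X$ meets it. Otherwise, choose $(s,p)$ maximizing $\lambda(z^s_p)$ subject to $p\le m_s$. By (4), every entry of $z^s$ after position $m_s$ has $\lambda$-value at most $\lambda(z^s_p)$. Hence $\pi(z^s)=p\le m_s$, and $(j_s,z^s)\in X$. □

**Lemma 7** *In case (N), every feasible set $X$ has cost at least $R-\gamma\rho(N)$.*

*Proof* Let $y$ be the average of $\chi_{X_z}$ over $z\in U$. Then $\langle a_i,y\rangle\ge\langle a_i,x\rangle$ for all $i$, and $\rho^*(X)\ge\widehat\rho(y)$ by convexity. Put $B:=\{j\mid y(j)\le1-\gamma\}$.

We claim that no admissible tuple has all its entries in $B$. Suppose that $(j_1,\dots,j_d)$ does. Then $S_s:=\{z\mid(j_s,z)\notin X\}$ has density at least $\gamma$. For the index $s$, split each $z$ into its *head*, consisting of the first $m_s$ entries, and its *tail*. A head is *rich* if the tails completing it to a member of $S_s$ have density at least $\gamma/2$. The rich heads have density at least $\gamma/2$.

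Choose the $d$ heads independently and uniformly. All of them are rich with probability at least $(\gamma/2)^\Delta$. For each $s$, let $v^s\in V^{h-m_s}$ list the entries of the other heads specified by $\varphi_s$. Since $\varphi_s$ is injective, $v^s$ is uniform, and it is independent of the $s$-th head.

Say that $s$ *fails* if its head is rich but no completing tail has an arc to $v^s$ in the $(h-m_s)$-th power of $(V,A)$. If $m_s=h$, no arc is required and $s$ does not fail. Otherwise, Lemma 4 and $\gamma/2\ge h\eta$ show that $s$ fails with probability less than $h\eta$. By (3), there is a choice in which all heads are rich and no index fails. It yields $z^s\in S_s$ satisfying (4). So $X$ misses a tuple in $E$, and this contradiction proves the claim.

Let $y'$ equal $y$ on $B$ and $1$ elsewhere. Since $y'\le y+\gamma\chi_N$, we have $\widehat\rho(y')\le\widehat\rho(y)+\gamma\rho(N)$. It suffices to prove $\widehat\rho(y')\ge R$. This is clear if some dummy element is outside $B$. Otherwise, every $x_B(c)$ is attained by an element of $B$ of color $c$. The claim then gives the hypothesis of Lemma 1. Hence $y'$ is a rounding, and $\widehat\rho(y')\ge R$. □

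**Theorem 2** *Assume SSEH. For every $\Gamma,k,\Pi$ and every constant $\beta$ with $1\le\beta<\alpha(\Gamma,k,\Pi)$, it is NP-hard to approximate $\mathrm{SCIP}(\Gamma,k,\Pi)$ within $\beta$. This holds even if the cost is monotone and given by explicit tables.*

*Proof* By Lemmas 6 and 7 and (3), a $\beta$-approximation distinguishes the two cases of Lemma 5. □

## 6 The Price of Dense Constraints and Dependency

The statements of this section concern the number $\alpha$ and need no complexity assumption.

### 6.1 A necessary condition for being free

**Theorem 3** *If $\alpha(\Gamma,0,1)>\Lambda$, then $\alpha(\Gamma,1,1)>\alpha(\Gamma,0,1)$ and $\alpha(\Gamma,0,2)>\alpha(\Gamma,0,1)$. In particular, both inequalities hold whenever $\alpha(\Gamma,0,1)$ is not an integer.*

*Proof* Put $\alpha:=\alpha(\Gamma,0,1)$. Choose configurations $\mathcal C_n$ with $k=0$, linear costs $w_n$, and vectors $x_n$ such that $\langle w_n,x_n\rangle=1$ and $\mathrm{val}(\mathcal C_n)\to\alpha$. Let $\nu_n$ be the probability measure on $K\times[0,1]$ in which each element $j$ puts mass $w_n(j)x_n(j)$ at $(\kappa(j),x_n(j))$. Passing to a subsequence, we assume that $\nu_n$ converges weakly to a probability measure $\nu$.

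For $\theta\in\Theta$, let $f_\theta(c,s)$ be $1/s$ if $s\ge\theta(c)$, and $0$ otherwise. Then $\int f_\theta\,d\nu_n=w_n(T_\theta(x_n))\ge\mathrm{val}(\mathcal C_n)$. Since $f_\theta$ is bounded and upper semicontinuous,
$$\int f_\theta\,d\nu\ge\alpha\qquad(\theta\in\Theta).\tag{5}$$

Suppose that a color $c$ and numbers $u,p$ have the following property. For every $n$, there is a random $\theta\in\Theta$ with
$$\Pr[j\in T_\theta(x_n)]\le\alpha x_n(j)\text{ for all }j,\qquad\Pr[\theta(c)\le u]\le p.\tag{6}$$
We claim that $\nu$ then vanishes on the relatively open set $\{(c,s)\mid p/\alpha<s<u\}$. Let $g$ be $\alpha-p/s$ on this set and $0$ elsewhere. Taking the expected cost of $T_\theta(x_n)$ gives $\mathrm{val}(\mathcal C_n)\le\alpha-\int g\,d\nu_n$. Since $g$ is non-negative and lower semicontinuous, $\int g\,d\nu=0$, which proves the claim.

For every linear cost $w\ge0$, one of the finitely many sets $T_\theta(x_n)$ costs at most $\alpha\langle w,x_n\rangle$. The minimax theorem therefore gives the first half of (6). Taking $u=2$ and $p=1$, we see that $\nu$ vanishes on $K\times(1/\alpha,1]$.

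Assume that one of the two asserted inequalities fails. Let $c\in K$, and let $u\in[1/\Delta,1/\alpha)$ be rational.

If $\alpha(\Gamma,1,1)=\alpha$, add to $\mathcal C_n$ an element of color $c$ and value $u$, and let $a_1$ be its unit vector. The same minimax argument gives the first half of (6) together with $u+(1-u)\Pr[\theta(c)\le u]\le\alpha u$. Thus (6) holds with
$$p=\frac{(\alpha-1)u}{1-u}.$$

If $\alpha(\Gamma,0,2)=\alpha$, add for each $c'\in K$ a component with two elements of colors $c,c'$, both of value $u$. All its non-empty subsets have the same cost, which we treat as one more weight in the minimax argument. We get the first half of (6) together with
$$\Pr[\theta(c)\le u\text{ or }\theta(c')\le u]\le\alpha u\qquad(c'\in K).$$
Every $\theta\in\Theta$ has a coordinate at most $1/\Delta\le u$. Hence $P:=\Pr[\theta(c)\le u]$ satisfies $1\le P+|K|(\alpha u-P)$ and $P\le\alpha u$. Thus (6) holds with
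$$p=\alpha u-\frac{1-\alpha u}{|K|}.$$

In both cases, $p$ is continuous in $u$, and $p<\alpha u$ on $[1/\Delta,1/\alpha)$. So every $s$ in this interval lies in $(p/\alpha,u)$ for some rational $u$ slightly larger than $s$. Therefore $\nu$ vanishes on $K\times[1/\Delta,1/\alpha)$. Now (5) with $\theta\equiv1/\Delta$ shows that $\nu$ is concentrated on $K\times\{1/\alpha\}$.

Choose $c$ with $\nu(\{(c,1/\alpha)\})>0$. Since $\alpha>\Lambda$, we can choose $\theta(c)\in(1/\alpha,1/\Lambda)$. Give every other color the threshold $(1-\Lambda\theta(c))/\Delta$. Then $\theta\in\Theta$ and $\int f_\theta\,d\nu<\alpha$, which contradicts (5). □

The condition $\alpha(\Gamma,0,1)=\Lambda$ is not sufficient for either feature to be free. Bipartite graphs satisfy it, and they are covered by the next theorem.

### 6.2 Forcing graphs

Let $\Gamma_q$ consist of all pairs of distinct colors in $\{1,\dots,q\}$. Then $\mathrm{SCIP}(\Gamma_q,k,1)$ is the minimum knapsack problem with $k$ knapsack constraints and a properly $q$-colored forcing graph.

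Put $k':=\min\{k,q\}$ and $Q:=q+k'$. A *fractional cover* of a graph on $N$ is a vector $x\in[0,1]^N$ with $x(j)+x(j')\ge1$ for every edge $\{j,j'\}$.

**Lemma 8** *Let $x$ be a fractional cover of a properly $q$-colored graph, and let $0<t<1/2$. There is a random $y\in[0,1]^N$ such that $\{j\mid y(j)=1\}$ is always a vertex cover, $\langle a_i,y\rangle\ge\langle a_i,x\rangle$ always holds for all $i$, and*
$$\mathbb E[y(j)]\le\begin{cases}x(j)&\text{if }x(j)<t,\\ 1-\frac2Q\min\{1-x(j),\frac12\}&\text{if }t\le x(j)<1-t.\end{cases}$$
*If $k'=q$, then the minimum can be replaced by $1-x(j)$.*

*Proof* Put $B:=\{j\mid t\le x(j)<1-t\}$, and let $B_c$ be its part of color $c$. Call $c$ *heavy* if, for some $i$,
$$\sum_{j\in B_c}a_i(j)(1-x(j))>\sum_{j\in B\setminus B_c}a_i(j)(1-x(j)).$$
Each $i$ makes at most one color heavy. Declare further colors heavy until there are exactly $k'$.

Choose one color $c$, giving probability $2/Q$ to each heavy color and $1/Q$ to each other color. Outside $B_c$, set $y(j):=x(j)$ if $x(j)<t$, and $y(j):=1$ otherwise. On $B_c$, set $y(j):=x(j)$ if $c$ is heavy, and $y(j):=\max\{0,2x(j)-1\}$ otherwise.

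If $c$ is heavy, then $y\ge x$. Otherwise, each $j\in B_c$ loses at most $1-x(j)$, and each $j\in B\setminus B_c$ gains $1-x(j)$. So the dense constraints hold in both cases.

If both ends of an edge had $y<1$, then both would have $x<1-t$, and one would have $x<t$. This is impossible. Finally, for $j\in B$, the value $1-\mathbb E[y(j)]$ is $2(1-x(j))/Q$ if its color is heavy, and $\min\{1,2(1-x(j))\}/Q$ otherwise. □

**Theorem 4** *For $q\ge2$ and $k\ge1$,*
$$\alpha(\Gamma_q,k,1)=2-\frac2{q+\min\{k,q\}}.$$
*For $q\ge2$, $k\ge0$ and $\Pi\ge2$, we have $\alpha(\Gamma_q,k,\Pi)=2$.*

*Proof* Every $\theta\in\Theta$ has at most one coordinate larger than $1/2$. For $\Pi\ge2$, take two elements of different colors with $x\equiv1/2$, and let every non-empty set cost $1$. This configuration has ratio $2$, which matches (1).

Let $\Pi=1$ and $r:=2-2/Q$. For the lower bound, take one element of each color with $x\equiv1/2$. The first $k'$ elements cost $2$, and each has its own constraint $y(j)\ge1/2$. The others cost $1$. Then $x$ costs $Q/2$, and every rounding costs at least $Q-1$.

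For the upper bound, take any configuration with a linear cost. Elements with $x(j)=1$ receive $y(j)=1$ and can be removed. Join two elements of different colors by an edge if their values sum to at least $1$. By Lemma 1, every vertex cover of this graph contains some $T_\theta(x)$ with $\theta\in\Theta$. Thus Lemma 8 produces roundings.

Assume that $Q\ge5$. Apply Lemma 8 with a random $t$ whose distribution function is
$$F(s):=\frac{(Q-2)s}{Q-1-Qs}\qquad(0\le s\le1/2).$$
If $x(j)=s\le1/2$, then $\mathbb E[y(j)]\le s+F(s)(1-1/Q-s)=rs$. If $x(j)=1-s>1/2$, then $\mathbb E[y(j)]\le1-2sF(s)/Q$. The latter bound is at most $r(1-s)$ if and only if
$$2sF(s)\ge1-(2Q-2)(1/2-s).$$
The left side is convex. At $s=1/2$, it has value $1$ and derivative $2+4(Q-1)/(Q-2)$, which is at most $2Q-2$ for $Q\ge5$. The inequality follows from the tangent line at this point.

Hence $\mathbb E[y]\le rx$, and some rounding costs at most $r$ times the cost of $x$. The three cases with $Q\le4$ are proved in Appendix A. □

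### 6.3 Partite hypergraphs

We use the following theorem of Wang and Wang [19]. Suppose that a distribution on $[0,b]$ has a non-decreasing density and mean $\mu\le b-b/n$. Then there are $n$ random variables, each with this distribution, whose sum is almost surely $n\mu$.

**Theorem 5** *Let $\Gamma=\{(1,2,\dots,\Delta)\}$ with $\Delta\ge3$. Then $\lim_{k\to\infty}\alpha(\Gamma,k,1)$ is the unique $r>1$ such that*
$$1-(r-1)\ln\frac r{r-1}=\frac1\Delta.\tag{7}$$

*Proof* The left side of (7) equals $\sum_{i\ge1}r^{-i}/(i(i+1))$, which decreases from $1$ to $0$. For $r\ge2$, it is at most $\frac1{2r}+\frac1{6r(r-1)}\le\frac1{r+1}$. Hence the root is unique and satisfies $r\le\Delta-1$. With $J:=\int_0^{1/r}\frac s{1-s}\,ds$, equation (7) reads
$$\frac1r-(r-1)J=\frac1\Delta.\tag{8}$$

The distribution function $F(s):=(r-1)s/(1-s)$ on $[0,1/r]$ has an increasing density. Its mean is $1/\Delta$ by (8), and $1/\Delta\le(1-1/\Delta)/r$. So there is a random $\theta\in\Theta$ all of whose coordinates have the distribution function $F$. Given a configuration, let $y$ be $1$ on $T_\theta(x)$ and equal to $x$ elsewhere. This is a rounding, and $\mathbb E[y]=\min\{1,rx\}$. Thus $\alpha(\Gamma,k,1)\le r$ for every $k$.

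Conversely, take for each color the elements with values $x(j)=i/n$ for $1\le i\le\lfloor n/r\rfloor$. Give each element the cost $w(j):=1/(1-x(j))$ and its own constraint $y(j)\ge x(j)$. At most $n\sum_c\theta(c)\le n$ elements lie outside $T_\theta(x)$. Therefore every rounding costs at least $\langle w,x\rangle+\Delta\lfloor n/r\rfloor-n$. As $n\to\infty$, we have $\langle w,x\rangle/n\to\Delta J$. By (8), the resulting lower bound on the ratio tends to $1+(1/r-1/\Delta)/J=r$. □

For $\Delta=3$, the limit is about $1.874$, compared with Lovász's ratio $3/2$. The series above gives $r=\Delta/2+1/3+O(1/\Delta)$.

## A Remaining Cases of Theorem 4

We keep the graph and the vector $x$ from the proof of the upper bound, and write $w$ for the cost vector.

**Case $q=k'=2$.** Apply the last sentence of Lemma 8, with $t$ drawn from the distribution function $F(s):=s/(1-s)$ on $[0,1/2]$. If $x(j)=s\le1/2$, then $\mathbb E[y(j)]\le s+F(s)(1-s)/2=3s/2$. If $x(j)=1-s>1/2$, then
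$$\mathbb E[y(j)]\le1-\frac{s^2}{2(1-s)}\le\frac32(1-s),$$
where the last inequality is equivalent to $(1-2s)^2\ge0$.

In the other two cases, $k=1$. Call a vector $v$ *sufficient* if $\langle a_1,v\rangle\ge\langle a_1,x\rangle$. Suppose that $x$ is a convex combination of finitely many vectors, and consider the linear program for a cheapest sufficient convex combination of them. A basic optimal solution uses at most two vectors, and one of them is sufficient.

**Case $q=2$, $k=1$.** The following calculation is the one used for partial covering in [10]. Since the graph is bipartite, $x$ is a convex combination of vertex covers. Hence there are vertex covers $X_1,X_2$ and $u\in[0,1]$ such that $\chi_{X_1}$ and $\bar x:=u\chi_{X_1}+(1-u)\chi_{X_2}$ are sufficient, and $\langle w,\bar x\rangle\le\langle w,x\rangle$. Both $\chi_{X_1}$ and $\max\{\chi_{X_2},u\chi_{X_1}\}$ are roundings. Therefore
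$$\langle w,\bar x\rangle=u^2w(X_1)+(1-u)\bigl(w(X_2)+uw(X_1)\bigr)\ge(u^2+1-u)\,\mathrm{val}(\mathcal C)\ge\tfrac34\mathrm{val}(\mathcal C).$$

**Case $q=3$, $k=1$.** For $0<s<1/2$, let $x^s(j)$ be $0$ if $x(j)<s$, be $1$ if $x(j)>1-s$, and be $1/2$ otherwise. Each $x^s$ is a fractional cover, and their average over uniform $s$ is $x$. Hence there is a sufficient vector
$$\bar x=2ux'+(1-2u)x'',\qquad\langle w,\bar x\rangle\le\langle w,x\rangle,$$
where $x'=x^{s_1}$, $x''=x^{s_2}$, $s_1\le s_2$, and $0<u<1/2$. We take $s_1=s_2$ if one vector suffices.

We construct a random rounding with $\mathbb E[y]\le\frac32\bar x$. If $x'(j)=x''(j)$, then every application of Lemma 8 below gives the bounds $0,3/4,1$ for the values $0,1/2,1$, respectively. For every other element, $(x'(j),x''(j),\bar x(j))$ is $(1/2,0,u)$ or $(1/2,1,1-u)$.

Suppose that $x''$ is sufficient. Apply Lemma 8 to $x''$ with probability $1-2u$, and to $\bar x$ with $t<u$ otherwise. The bounds for the two remaining types are $3u/2$ and $1-u^2\le\frac32(1-u)$.

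Otherwise, $x'$ is sufficient. Apply Lemma 8 to $x'$ with probability $p:=2u/(3-4u)$, and to $\bar x$ with $t>u$ otherwise. The bounds are
$$\tfrac34p+(1-p)u=\tfrac32u,\qquad1-\tfrac14p\le\tfrac32(1-u).$$
The last inequality is equivalent to $(1-2u)^2\ge0$. This proves Theorem 4 in all cases. □
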